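# A service system with on-demand agents and general response times: a sharp threshold for the feedback gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Customers arrive as a Poisson process of rate $\Lambda$ and are served by agents who are invited on demand. An invitation cannot be withdrawn, and is accepted after a random response time. After each service, the agent stays with probability $\alpha<1$. We study the queue-length feedback scheme considered by Nguyen and Stolyar, with one correction term added, for general i.i.d. response and service times. The scheme has a gain $\gamma$ and an averaging rate $\theta$, and does not use $\Lambda$.

We prove that $\gamma=2-\alpha$ is the threshold for distribution-free performance. Let $m<\infty$ be the mean response time. If $\gamma<2-\alpha$ and $\theta m$ is below an explicit bound, then for $\Lambda m\ge1$ the long-run queues of an initially empty system are $O(\sqrt{\Lambda m})$, with exponential tails. The constant depends only on $\alpha$, $\gamma$ and $\theta m$. If $\gamma>2-\alpha$, then for every $\theta$ there are distributions under which the long-run mean queue grows at least linearly in $\Lambda$. The upper bound extends to networks in which every station needs new agents, with $\alpha$ replaced by the spectral radius of the routing matrix. In particular, one decentralized rule, with nothing to tune, gives square-root queues in all such networks.

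## 1 Introduction

Consider a service system whose servers, called *agents*, are invited when they are needed. An invited agent shows up after a random response time. Having served a customer, the agent stays with probability $\alpha$ and otherwise leaves. The operator wants short queues on both sides, from a simple rule that needs little knowledge of the demand or of the agents.

A feedback rule for this problem was proposed in [8]. It moves a target for the number of pending invitations by $-\gamma\,dY-\epsilon Y\,dt$, where $Y$ is the agent queue minus the customer queue. Pang and Stolyar [7] analyzed the case $\alpha=0$ for a stylized version, in which invitations can be withdrawn. Nguyen and Stolyar introduced returning agents in [5] and abandonment in [6]. Their fluid limits form a switched linear system with a reflecting boundary. Using common quadratic Lyapunov functions, they obtained sufficient conditions for local stability, which hold for all large $\gamma$.

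These three papers assume exponential response times, and the extension to other distributions is raised in [7]. For $\alpha=0$ the model is also an inventory system with crossing orders. Stolyar and Wang [9] study it under a proportional rule with irrevocable orders and a known demand rate. Their theorem, too, is for exponential lead times. Related ordering rules in discrete time are studied in [10, 11].

An operator seldom knows how response times are distributed. We therefore ask which gains work for *all* distributions, in the stochastic system, with irrevocable invitations. We answer this for the scheme whose target is a moving average of the number of pending invitations, minus $\gamma Y$. It differs from the rule of [8] only when the target is negative or differs from the actual number of pending invitations. Our **main results** are as follows.

* If $\gamma<2-\alpha$ and the averaging is slow enough, the long-run queues are of square-root order. This holds for every response time distribution with finite mean and every service time distribution (Theorem 1).
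* If $\gamma>2-\alpha$, nearly constant response times and short services produce queues of linear order, however slow the averaging (Theorem 2).
* The upper bound holds in networks where agents move between stations and every station needs new agents (Theorem 3). Gain one with a running average works in all of them.

The threshold has a simple explanation. A shortage of agents delays services, and hence returns, so it is amplified by $1/(1-\alpha)$. A surplus is not amplified. For $\gamma>1$ the scheme overcorrects. It turns a surplus into a shortage with factor $\gamma-1$, and a shortage into a surplus with factor $\gamma/(1-\alpha)-1$. The product of these factors is less than one exactly when $\gamma<2-\alpha$.

The second factor alone exceeds one as soon as $\gamma>2(1-\alpha)$. One of the two linear regimes can then be unstable (Example 1), so a method that allows arbitrary switching, such as a common Lyapunov function, cannot reach the threshold. We bound surplus and shortage separately. Alternating one-sided bounds are familiar for deterministic systems with negative feedback [1, 4]. Here we apply them to exponential moments of the queueing process. The converse compares the probabilities of entering and leaving an oscillation, in the manner of [3].

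The correction to the scheme matters. Without it, the fluid model can have a periodic orbit under the hypotheses of Theorem 1, although it is locally stable (Example 2).

### 1.1 Organization of the paper

Section 2 collects facts about exponential moments. Section 3 defines the model and the scheme, and Section 4 states the results. They are proved in Sections 5–7. Section 8 gives two examples, and Section 9 lists what remains open.

### 1.2 Basic notation and conventions

We write $x^+=x\vee0$ and $x^-=(-x)^+$. Processes are right-continuous, and uncentered processes vanish at negative times. For a distribution $F$ on $(0,\infty)$ and a function $f$ on $\mathbb R$, put $(F*f)(t)=\int f(t-u)F(du)$.

## 2 Some background facts

For $Q\ge4$, define the Orlicz norm of a random variable by
$$\|f\|=\inf\{K>0:\ \mathbb E e^{|f|/K}\le Q\}.$$
It is monotone in $|f|$, satisfies Minkowski's integral inequality, and has $\|1\|=1/\log Q\le1$. If $\|f\|\le K$, then $\mathbb Ee^{|f|/K}\le Q$. By Jensen's inequality, different values of $Q$ give equivalent norms. The next two standard bounds hold for every $Q\ge4$. Both use $e^v-1\le v+v^2$ for $|v|\le1$.

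**Proposition 1.** *Let $\Pi$ be a Poisson process with intensity $\varrho(\cdot)$. Let $0\le\varphi\le1$ and $\int\varphi\varrho\le r$, where $r\ge1$. Then $\|\int\varphi\,d\Pi-\int\varphi\varrho\|\le2\sqrt r$.*

*Proof.* The moment generating function of the centered integral is at most $e^{v^2r}$ for $|v|\le1$. Take $v=\pm1/(2\sqrt r)$. $\Box$

**Proposition 2.** *Let $\chi_n\in\{0,1\}$ be adapted to a filtration $(\mathcal G_n)$. Suppose $\Sigma=\sum_n\chi_n$ and $V=\sum_n\mathbb E[\chi_n\mid\mathcal G_{n-1}]$ are finite. Then $\|\Sigma-V\|\le v\|V\|+1/v$ for $0<v\le1$.*

*Proof.* The exponential supermartingale and Fatou's lemma give $\mathbb E\exp(\pm v\Sigma-(e^{\pm v}-1)V)\le1$. Hence $\mathbb E\exp\big(v(|\Sigma-V|-vV)^+\big)\le3$. $\Box$

## 3 Model and algorithm

Customers arrive as a Poisson process of rate $\Lambda$. The $n$th invitation is accepted after a time $\xi_n$. These times are i.i.d., with distribution $F$ on $(0,\infty)$ and mean $m<\infty$. A declined invitation is passed at once to another agent, so $\xi_n$ is the time until someone accepts. Invitations are never withdrawn.

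Waiting customers and agents are matched immediately, customers in order of arrival. The $n$th customer has service time $\sigma_n$, with distribution $G$ on $(0,\infty)$, and a mark $J_n\in\{0,1\}$ with mean $\alpha\in[0,1)$. After the service, the agent rejoins the agent queue if $J_n=1$ and leaves otherwise. All these primitives are independent. No moment of $G$ is assumed. The model of [5] has exponential $F$ and $G$.

The system starts empty. Let $N(t)$, $I(t)$, $A(t)$ and $R(t)$ count the arrivals, invitations, acceptances and returns of agents up to time $t$. The number of pending invitations and the queue difference are
$$X=I-A,\qquad Y=A+R-N. \tag{1}$$
The agent queue is $Y^+$ and the customer queue is $Y^-$.

Scheme A of [5, 8] keeps $X\ge T$. Apart from being updated at discrete times, its target obeys $dT=-\gamma\,dY-\epsilon Y\,dt$ and is reflected at zero. Scheme B of [5] is the version with withdrawals. We consider the following one.

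**Scheme C.** Fix $\gamma>0$ and $\theta\ge0$. If $\theta>0$, put $\theta_t=\theta$. If $\theta=0$, put $\theta_t=1/(1+t)$. The target is
$$T=B-\gamma Y,\qquad B'=\theta_t(X-B),\qquad B(0)=0. \tag{2}$$
An invitation is issued whenever $X+1\le T$. Equivalently,
$$I(t)=\max_{0\le s\le t}\lfloor W(s)\rfloor,\qquad W=A+T. \tag{3}$$

For $\theta=0$, the variable $B(t)$ is the running average $(1+t)^{-1}\int_0^tX$. For $\theta>0$, put $\epsilon=\gamma\theta$. Then
$$dT=-\gamma\,dY-\epsilon Y\,dt+\theta(X-T)\,dt. \tag{4}$$
The last term is the correction, and it replaces the reflection at zero. In control engineering, (2) is known as the automatic reset form of a proportional-integral controller, a standard remedy for integrator windup [2].

## 4 Main results

**Theorem 1.** *Suppose that*
$$\frac{\gamma}{2-\alpha}+\theta m<\gamma\wedge1. \tag{5}$$
*There is a constant $C$, depending only on $\alpha$, $\gamma$ and $\theta m$, with the following property. Under Scheme C, for every $F$ with mean $m$, every $G$, and every $\Lambda\ge1/m$,*
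$$\limsup_{t\to\infty}\ \mathbb E\exp\Big(\frac{|Y(t)|}{C\sqrt{\Lambda m}}\Big)\le2. \tag{6}$$

Condition (5) holds for all small $\theta$ if and only if $\gamma<2-\alpha$. Waiting time accumulates at rate $|Y|$, so the long-run expected waiting time of both sides, per customer, is $O(\sqrt{m/\Lambda})$.

No non-anticipating rule has a distribution-free bound of smaller order. Indeed, let all response and service times equal $m$. For $t\ge m$, the variable $A(t)+R(t)-N(t-m)$ is independent of $N(t)-N(t-m)$, which is Poisson with mean $\Lambda m$. So $\mathbb E|Y(t)|$ is at least a constant times $\sqrt{\Lambda m}$.

**Theorem 2.** *Suppose $\gamma>2-\alpha$. There are $\nu,c_0,\Lambda_0>0$, depending only on $\alpha$ and $\gamma$, with the following property. If the response times lie in $[1,1+\nu]$, the service times lie in $(0,\nu]$, $0\le\theta\le\nu$ and $\Lambda\ge\Lambda_0$, then under Scheme C*
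$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E|Y(s)|\,ds\ge c_0\Lambda .$$

Any $\theta>0$ is covered after a change of time unit, which shortens the response times. The two theorems therefore give the following dichotomy.

**Corollary 1.** *Fix $\bar m>0$, $\alpha$, and $\gamma\ne2-\alpha$. If $\gamma<2-\alpha$, some $\theta>0$ makes the long-run mean queue $O(\sqrt\Lambda)$ for all $G$ and all $F$ with mean at most $\bar m$. If $\gamma>2-\alpha$, no $\theta>0$ makes it even $o(\Lambda)$ for all of them.*

Now consider a network of finitely many stations. Station $k$ has Poisson arrivals of rate $\lambda_k\Lambda$ and response time distribution $F_k$, with mean $m_k<\infty$. An agent who starts a service at station $j$ next joins the agent queue of station $k$ with probability $P_{jk}$, after a time with distribution $G_{jk}$ on $(0,\infty)$. This time may include travel or rest. With the remaining probability the agent leaves. All primitives are independent, as before. We assume that every station needs new agents:
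$$\lambda_k>\sum_j\lambda_jP_{jk}\quad\text{for all }k. \tag{7}$$
Then the spectral radius $\rho$ of $P$ is less than one. Each station starts empty and runs Scheme C on its own variables $X_k,Y_k$, with parameters $\gamma_k,\theta_k$.

**Theorem 3.** *Assume (7), and assume that $\gamma_k/(2-\rho)+\theta_km_k<\gamma_k\wedge1$ for all $k$. There is a constant $C$, depending only on $P$ and the numbers $\lambda_k,m_k,\gamma_k,\theta_k$, such that*
$$\limsup_{t\to\infty}\mathbb E\exp\big(|Y_k(t)|/(C\sqrt\Lambda)\big)\le2\quad\text{for all }k,$$
*provided $\Lambda\min_k\lambda_km_k\ge1$.*

The choice $\gamma_k=1$, $\theta_k=0$ always satisfies the hypothesis.

**Corollary 2.** *Let each station issue an invitation whenever*
$$X_k(t)+Y_k(t)+1\le\frac1{1+t}\int_0^tX_k(s)\,ds .$$
*Then the long-run queues are $O(\sqrt\Lambda)$ in every network that satisfies (7).*

## 5 Fluid scale analysis and proof of Theorem 1

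Put $r=\Lambda m$. Let $c=(1-\alpha)\Lambda$ be the rate at which new agents are needed. By (5), we can fix $q\in(\theta m,1)$ such that
$$d=(2-\alpha)\big((\gamma\wedge1)-q\big)-\gamma>0 .$$
Checking the cases $\gamma\le1$ and $\gamma\ge1$ separately, we find
$$\begin{aligned}(1-\gamma)^++(\gamma-1)^+(1-\alpha)+\gamma\alpha+q(2-\alpha)&=1-d,\\ (1-\gamma)^+(1-\alpha)+(\gamma-1)^++q(2-\alpha)&=1-\alpha-d.\end{aligned} \tag{8}$$

For $t\ge0$, define a probability density $p_t$. If $\theta>0$, let $p_t(s)=\theta e^{-\theta(t-s)}$ for $s\le t$. If $\theta=0$, let $p_t$ be uniform on $[-1,t]$. In both cases $B(t)=\int Xp_t$.

**Lemma 1.** *There are measures $\mu_t^\pm$ on $(-\infty,t]$, each of mass at most $\theta_tm$, such that*
$$\int(f-F*f)\,p_t=\int f\,d\mu_t^+-\int f\,d\mu_t^-$$
*for all measurable $f$ bounded on $(-\infty,t]$. The mass that $p_t$ or $\mu_t^\pm$ gives to a fixed half-line $(-\infty,s]$ tends to zero as $t\to\infty$.*

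*Proof.* Take the positive and negative parts of the density $p_t(s)-\mathbb Ep_t(s+\xi_1)$. They have equal mass. Since $p_t$ is nondecreasing on $(-\infty,t]$ and bounded by $\theta_t$, this mass is at most $\mathbb E\int_{t-\xi_1}^tp_t\le\theta_tm$. The two parts are dominated by $p_t$ and $\mathbb Ep_t(\cdot+\xi_1)$, which gives the last claim. $\Box$

### 5.1 The fluid model

We first give the argument without noise, for $\theta>0$. Let $i$ and $a$ be the centered cumulative invitations and acceptances, $y$ the queue difference, and $b$ the centered value of $B$. The *fluid model* consists of the following equations for $t\ge0$:
$$a=F*i,\qquad y=a-\alpha\,G*y^-,\qquad b'=\theta(i-a-b),\qquad w=a+b-\gamma y, \tag{9}$$
$$i(t)=[i(0)-ct]\vee\sup_{0\le s\le t}[w(s)-c(t-s)]. \tag{10}$$
We require $i$ and $y$ to be measurable and bounded on each half-line $(-\infty,t]$. Their past values and $b(0)$ are otherwise arbitrary.

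The *local system* has $i=w$ in place of (10). There $x=i-a$ satisfies $dx=-\gamma\,dy-\epsilon y\,dt$, so this system is common to Schemes A and C. For exponential $F$ and $G$ it is the switched linear system of [5].

**Proposition 3.** *Under (5), every solution of the fluid model, and every solution of the local system, converges to zero.*

*Proof.* Suppose first that the solution is bounded. Let $H=\limsup_{t\to\infty}\big(i^+\vee\frac{i^-}{1-\alpha}\big)$. Asymptotically, $-(1-\alpha)H\le a\le H$. Hence $\limsup y^-\le(1-\alpha)H+\alpha\limsup y^-$, that is, $\limsup y^-\le H$. Lemma 1 gives $\limsup|b|\le q(2-\alpha)H$. Now
$$w=(1-\gamma)a+\gamma\alpha\,G*y^-+b,$$
and the middle term is nonnegative. By (8), asymptotically $-(1-\alpha-d)H\le w\le(1-d)H$. In both systems $i\ge w$ and $\limsup i\le\limsup w$. Thus $H\le(1-d)H$, and $H=0$.

The same computation with suprema over $(-\infty,t_1]$ gives $H\le(1-d)H+C$. Here $C$ accounts for the initial data and does not depend on $t_1$. So every solution is bounded. $\Box$

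### 5.2 The stochastic system

**Lemma 2.** *For each $t$ there is a constant $C_t$ with $I(t)\le C_tN(t)$.*

*Proof.* We have $W=(1-\gamma)A+\gamma N-\gamma R+B$, with $A\le I$ and $B(t)\le\theta_0\int_0^tI$. By (3),
$$(\gamma\wedge1)I(t)\le\gamma N(t)+\theta_0\int_0^tI.$$
Apply Gronwall's inequality. $\Box$

In particular, there is no explosion. All processes below have finite exponential moments of every order, uniformly on each half-line $(-\infty,t]$.

Let $t_n$ be the arrival time of customer $n$. Define
$$R^0(t)=\sum_nJ_n\mathbf 1\{t_n+\sigma_n\le t\},\qquad S=N-R^0,\qquad\Delta=R^0-R\ge0 .$$
Thus $R^0$ counts the returns that would occur if no customer waited. It is a Poisson process, whose intensity $\varrho(t)=\alpha\Lambda G(t)$ increases to $\Lambda-c$. The Cauchy–Schwarz inequality gives, for $0\le s\le t$ and $0<v\le c/(8\Lambda)$,
$$\mathbb Ee^{-v(S(t)-S(s))}\le e^{(-vc+4v^2\Lambda)(t-s)}\le e^{-vc(t-s)/2}. \tag{11}$$

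For all real $t$, put
$$i=I-S-cm,\qquad a=A-S,\qquad b=B-cm,\qquad w=W-S-cm .$$
Then
$$Y=a-\Delta,\qquad w=(1-\gamma)a+\gamma\Delta+b,\qquad i\ge w-1, \tag{12}$$
and $b(t)=\int(i-a)p_t$ for $t\ge0$.

Let $\delta\in(0,1)$ be small, let $H\ge\sqrt r/\delta^2$, and put $h=\delta m/\sqrt r$. Define
$$\bar w(t)=\sup_{t-h\le s\le t}W(s)-S(t)-cm .$$
Fix $t_0\ge h$ such that $\theta_tm\le q$ for $t\ge t_0-h$. By Lemma 2, there is $Q_1\ge4\vee e^{\sqrt r}$ such that $\|b(t)\|\le1$ and $\|\bar w(t)\|\le1$ whenever $t\le t_0$ and $Q\ge Q_1$.

As in Proposition 3, we run one argument twice. The symbol $[f]$ has either of two meanings.

* **Case I.** $[f]=\sup_{t\le t_1}\|f(t)\|$, where $t_1<\infty$ and $Q\ge Q_1$.
* **Case II.** $[f]=\limsup_{t\to\infty}\|f(t)\|$, where $Q\ge4$. Here we assume $\sup_t\|i(t)\|<\infty$.

If $f$ has bounded norms, then $[f]$ does not increase under convolution with $F$ or $G$, or under averaging with $p_t$. In Case II, the estimates of Steps 1–4 below, read first with suprema over finite horizons, show that all processes involved have bounded norms.

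In this section, constants in $O(\cdot)$ and the choice of $\delta$ depend only on $\alpha$, $\gamma$, $q$ and $\Lambda/c$.

**Lemma 3.** *Let $\delta$ be small enough. In either case, suppose that*
$$[i^+]\le H,\qquad[i^-]\le(1-\alpha)H. \tag{13}$$
*Then*
$$[i^-]<(1-d/2)(1-\alpha)H,\qquad[\bar w^+]<(1-d/2)H,\qquad[Y]<3H .$$

*Proof. Step 1: noise in the acceptances.* Put $z=F*i-a$. Then $z=(X-V)+Z$, where
$$V=I-F*I,\qquad Z=S-F*S-cm .$$
We have $(S-F*S)(t)=\int_0^t(1-F(t-u))\,dS(u)$. So $|\mathbb EZ(t)|\le r$ and $\mathbb EZ(t)\to0$. Proposition 1, applied to $N$ and to $R^0$, gives $[Z]\le5\sqrt r$ in both cases. Since $V=i-F*i+Z+cm$, it follows that $[V]\le4H+6r$.

Let $\tau_n$ be the time of the $n$th invitation. It is determined by the customers' data and by $\xi_1,\dots,\xi_{n-1}$. Now $X(t)=\sum_n\mathbf 1\{\tau_n\le t<\tau_n+\xi_n\}$, and the conditional means of these indicators sum to $V(t)$. Proposition 2 with $v=\delta/\sqrt r$ gives $[X-V]=O(\delta H)$. Hence $[z]=O(\delta H)$.

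*Step 2: the variables $a$ and $b$.* We have $a=F*i-z$ and $b(t)=\int(i-F*i+z)p_t$. By (13), Lemma 1 and the choice of $Q_1$,
$$[a^+]\le(1+O(\delta))H,\quad[a^-]\le(1-\alpha+O(\delta))H,\quad[b^\pm]\le(q(2-\alpha)+O(\delta))H. \tag{14}$$

*Step 3: delayed returns.* Let $s_n$ be the time at which customer $n$ enters service. It is determined by the arrival times, the response times, and the pairs $(\sigma_k,J_k)$ with $k<n$. We have
$$\Delta(t)=\sum_nJ_n\mathbf 1\{t_n\le t-\sigma_n<s_n\}.$$
The number of $n$ with $t_n\le u<s_n$ is $Y^-(u)$. So the conditional means sum to $\alpha(G*Y^-)(t)$. Proposition 2 with $v=\delta$, together with $Y^-\le a^-+\Delta$, gives
$$[\Delta]\le(1+\delta)\alpha([a^-]+[\Delta])+1/\delta .$$
For small $\delta$, therefore,
$$[\Delta]\le(\alpha+O(\delta))H. \tag{15}$$

*Step 4: the target.* Since $\Delta\ge0$, (12) gives
$$i^-\le1+(1-\gamma)^+a^-+(\gamma-1)^+a^++b^- .$$
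By (14) and (8), $[i^-]\le(1-\alpha-d+O(\delta))H$.

To bound $\bar w$, let $t\ge t_0$ and $s\in[t-h,t]$. Let $\Omega$ be the total number of points of $N$ and $R^0$ in $(t-h,t]$. Proposition 1 gives $\|\Omega\|\le6\sqrt r$. As $A$ and $R$ are nondecreasing,
$$a(t-h)-\Omega\le a(s)\le a(t)+\Omega,\qquad\Delta(s)\le\Delta(t-h)+\Omega .$$
Also $B'\ge-\theta_uB$ at each time $u$, so $B(s)\le e^{qh/m}B(t)\le(1+2\delta/\sqrt r)B(t)$. Hence $b(s)\le(1+2\delta)b^+(t)+2\delta\sqrt r$. Combining these bounds,
$$\bar w(t)\le(1-\gamma)^+a^+(t)+(\gamma-1)^+a^-(t-h)+\gamma\Delta(t-h)+(1+2\delta)b^+(t)+O(\Omega+\sqrt r).$$
By (14), (15) and (8), $[\bar w^+]\le(1-d+O(\delta))H$. Finally, $[Y]\le[a^+]+[a^-]+[\Delta]\le(2+O(\delta))H$. $\Box$

*Conclusion of the proof of Theorem 1.* We must pass from $\bar w$ to the running maximum in (3). For $t\ge0$,
$$i(t)\le\max_{0\le k\le t/h}\big\{\bar w(t-kh)-(S(t)-S(t-kh))\big\}.$$
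Put $K_1=(1-d/2)H$, $K_2=dH/4$ and $\kappa=1-d/4$, so that $K_1+K_2=\kappa H$. For small $\delta$, (11) applies with $v=1/K_2$. Bound the exponential of the maximum by a sum, and use Hölder's inequality with exponents $\kappa H/K_1$ and $\kappa H/K_2$. This gives
$$\mathbb Ee^{i^+(t)/(\kappa H)}\le1+\sum_{0\le k\le t/h}e^{-ckh/(2H)}\ \mathbb Ee^{\bar w^+(t-kh)/K_1}. \tag{16}$$

Define
$$U(t)=\mathbb Ee^{i^+(t)/H}\vee\mathbb Ee^{i^-(t)/((1-\alpha)H)} .$$
In Case I, let $\bar U=\sup_{t\le t_1}U(t)$ and choose $Q=\bar U\vee Q_1$. In Case II, let $\bar U=\limsup_tU(t)$ and, provided it is finite, choose $Q=\bar U\vee4$. With these choices, (13) holds.

By Lemma 3, the supremum (in Case I) or upper limit (in Case II) of the right side of (16) is at most $C_0Q$, where
$$C_0=2+\frac{2H}{ch}=2+\frac{2\Lambda}{c\,\delta}\cdot\frac H{\sqrt r}.$$
The corresponding bound for $\mathbb E\exp\big(i^-(t)/(\kappa(1-\alpha)H)\big)$ is $Q$. Jensen's inequality gives $\bar U\le(C_0Q)^\kappa$. Consequently,
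$$\bar U\le Q_1\vee C_0^{\kappa/(1-\kappa)}\ \text{ in Case I},\qquad\bar U\le Q_*:=4\vee C_0^{\kappa/(1-\kappa)}\ \text{ in Case II}.$$

The first bound does not depend on $t_1$. So $U$ is bounded, and Case II applies. Lemma 3 now gives $\limsup_t\mathbb Ee^{|Y(t)|/(3H)}\le Q_*$. Take $H=\sqrt r/\delta^2$. Then $Q_*$ depends only on $\alpha$, $\gamma$ and $q$. Jensen's inequality yields (6) with $C=3\delta^{-2}\log_2Q_*$. $\Box$

## 6 Proof of Theorem 2

We construct a large oscillation that persists for an exponentially long time. We then show that it can be reached from equilibrium at a much smaller exponential cost.

Throughout this section, the hypotheses of Theorem 2 hold with a small $\nu$, to be chosen last. We assume $1/\Lambda\le\nu$ and consider only times $t\ge1/\nu$, so that $\theta_t\le\nu$. **All counts, and also $B$, $T$ and $W$, are divided by $\Lambda$**, with no change of notation. In particular, $c=1-\alpha$.

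By (3), for $t\le s$,
$$\Big|I(s)-I(t)\vee\sup_{[t,s]}W\Big|\le\nu,\qquad T(s)-\nu\le X(s)\le X(t)\vee\sup_{[t,s]}T. \tag{17}$$
At an invitation time, $0\le W-I=T-X\le\nu$. The response times give
$$I(s-1-\nu)\le A(s)\le I(s-1). \tag{18}$$

Let $L$ count the arrivals with $J_n=0$. Then $L$ and $N-L$ are independent scaled Poisson processes, with mean rates $c$ and $\alpha$. Let $D=N-L-R$, the number of customers present with $J_n=1$. Put $K(t)=N(t)-N(t-\nu)+Y^-(t-\nu)$. The customers present at time $t$ include the last $Y^-(t)$ arrivals, and are among the last $K(t)$ arrivals. Hence
$$Y=A-L-D,\qquad0\le D\le K,\qquad Y^-\le K. \tag{19}$$
The process $N(t)-K(t)$ counts the services begun by time $t-\nu$, so it is nondecreasing.

### 6.1 Two deterministic paths

Given $L^*$ on $[0,\infty)$ and $I^*$ on $[-2,0]$, define for $u\ge0$
$$a^*(u)=I^*(u-1)-L^*(u),\qquad Y^*=a^*-\alpha(Y^*)^-,$$
$$W^*(u)=I^*(u-1)+c-\gamma Y^*(u),\qquad I^*(u)=I^*(0)\vee\max_{[0,u]}W^* .$$
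Solving for $Y^*$ gives $W^*=L^*+c+\phi(a^*)$, where
$$\phi(x)=-(\gamma-1)x^++\Big(\frac\gamma{1-\alpha}-1\Big)x^- .$$
The function $\phi$ is decreasing, and
$$\phi(\phi(x))=gx,\qquad g=(\gamma-1)\Big(\frac\gamma{1-\alpha}-1\Big)>1 .$$
If $I^*(u)=W^*(u)$ and $L^*$ has slope $c$ on $[u,u+1]$, then
$$a^*(u+1)=\phi(a^*(u)). \tag{20}$$
Put $\omega=(g-1)/\gamma$ and $y_0=c/\gamma+c\omega/2$.

*The cycle path* has $L^*(u)=cu$ and $I^*=y_0$ on $[-2,0]$. Until time $u_0=\omega/2$, we have $a^*(u)=y_0-cu$ and $W^*\le y_0$.

*The entry path* depends on an integer $n\ge1$. With $\zeta=cg^{-n}/\gamma$, it has $L^*(u)=cu-\zeta(u\wedge1)$ and $I^*(u)=c(1+u)$ on $[-2,0]$. On $[0,1]$ we get $a^*(u)=\zeta u$ and $I^*(u)=W^*(u)=c+(c-\gamma\zeta)u$. By (20) and induction,
$$a^*(2j+1+s)=g^j\zeta(1-\gamma s),\qquad0\le s\le1,\quad0\le j\le n .$$
Indeed, for $j<n$ the function $W^*$ increases on $[2j+1,2j+2]$ and has slope $c(1-g^{j+1-n})\ge0$ on $[2j+2,2j+3]$. So $I^*=W^*$ on these intervals. For this path, put $u_0=2n+1$.

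On both paths, $I^*$ is constant on $[u_0-1,u_0]$ and $a^*(u_0)=c/\gamma$. They therefore continue in the same way.

* On $[u_0,u_0+1]$, the function $a^*$ has slope $-c$, and $I^*=W^*$ increases.
* On $[u_0+1,u_0+2]$, the function $W^*$ has slope $c-gc<0$, by (20). So $I^*$ is constant. Also $a^*(u_0+2)=gc/\gamma$.
* After that, $a^*$ has slope $-c$. The gap $I^*-W^*=\gamma a^*-c$ stays positive for a further time $\omega$.

With $u_*=u_0+2+\omega/2$, we obtain
$$W^*<I^*\ \text{ on }\big(u_*-1-\tfrac\omega2,\ u_*+\tfrac\omega2\big),\qquad Y^*(u_*+s)=y_0-cs>0\ \text{ for }|s|\le\tfrac\omega2. \tag{21}$$
Both paths are Lipschitz on bounded intervals and have $Y^*(0)\ge0$. Put $u_1=u_*+\omega/4$.

**Lemma 4.** *Fix one of the two paths. Let $\nu\le\eta$, where $\eta$ is small enough in terms of the path. Suppose that, at some time $t$,*
$$\sup_{-1-\nu\le u\le0}|I(t+u)-L(t)-I^*(u)|\le\eta,\qquad K(t)\le\eta,\qquad|B(t)-c|\le\eta. \tag{22}$$
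*Suppose also that, for $0\le u\le u_1$, the increments of $L$ and $N-L$ over $(t,t+u]$ are within $\eta$ of $L^*(u)$ and $\alpha L^*(u)/c$.*

*Then there is $t'\in[t+2,t+u_1]$ such that no invitation is issued in $[t'-1-\nu,t']$, $|Y(t')-y_0|\le\nu$, and $Y(t'-\nu)>0$. On $[t,t']$ we have $X=O(1)$ and $B=B(t)+O(\nu)$. The constants depend only on $\alpha$, $\gamma$ and the path.*

*Proof.* We work on $[t,t+u_1]$. There $Y^-(s)\le K(s)\le K(t)+N(s)-N(t)=O(1)$. Also $X(t)=O(1)$, by (18) and (22). By (17), (2) and Gronwall's inequality, $X$ and $B$ are $O(1)$. Hence $B'=O(\nu)$ and $B=c+O(\eta)$.

The process $(N-L)-\alpha N$ has increments $O(\eta)$. Of the last $K(s)$ arrivals at time $s$, at most $K(t)\le\eta$ came by time $t$. Counting marks among the last $Y^-(s)$ and the last $K(s)$ arrivals therefore gives
$$\alpha Y^-(s)-O(\eta)\le D(s)\le\alpha K(s)+O(\eta). \tag{23}$$
Here $K(s)=O(\eta)$ for $s\le t+\nu$, and $K(s)=Y^-(s-\nu)+O(\eta)$ afterwards.

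Define
$$e(u)=\sup_{-1-\nu\le v\le u}|I(t+v)-L(t)-I^*(v)|,\qquad f(u)=\sup_{0\le v\le u}|Y(t+v)-Y^*(v)| .$$
By (18), $|A(t+u)-L(t)-I^*(u-1)|\le e(u-1)+O(\eta)$. By (23), $|D(t+u)-\alpha Y^*(u)^-|\le\alpha f(u)+O(\eta)$. So (19) gives
$$f(u)\le e(u-1)+\alpha f(u)+O(\eta).$$
Since $W=A+B-\gamma Y$, the error $|W(t+u)-L(t)-W^*(u)|$ is $O(e(u-1)+\eta)$. By (17), so is $e(u)$. As $e(0)\le\eta$, induction over unit intervals shows that all these errors are $O(\eta)$ up to $u_1$.

Let $t'$ be the first time after $t+u_*-\omega/4$ at which $Y\le y_0$. For small $\eta$, (21) shows that $t+u_*-\omega/4<t'\le t+u_1$ and $Y(t'-\nu)>0$. It also shows that $W<I$ on $[t'-1-\nu,t']$, so no invitation is issued there. Downward jumps of $Y$ have size $1/\Lambda$, so $|Y(t')-y_0|\le\nu$. $\Box$

### 6.2 Staying in the oscillation and entering it

Let $\ell=5+2\omega$, which exceeds $u_1$ for the cycle path. Call the arrivals *$\eta$-regular* on an interval if the increments of $L$ and $N-L$, over every subinterval of length at most $\ell$, are within $\eta$ of their means. By the Chernoff bound and Doob's inequality, regularity fails on an interval of length $\Theta\ge1$ with probability at most $C\Theta e^{-\kappa(\eta)\Lambda}$, where $\kappa(\eta)>0$.

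Given $\eta_1,\eta_2>0$, call $t$ a *restart time* if no invitation is issued in $(t-1-\nu,t]$ and
$$|Y(t)-y_0|\le\nu,\qquad K(t)\le3\eta_2,\qquad|B(t)-c|\le\eta_1 .$$

**Lemma 5.** *There are $\eta_1,\eta_2>0$, depending only on $\alpha$ and $\gamma$, such that the following holds for $\nu\le\eta_2$. If $t$ is a restart time and the arrivals are $\eta_2$-regular on $[t,t+\ell]$, then there is a restart time in $[t+2,t+\ell]$.*

*Proof.* Take $\eta_1$ small enough for Lemma 4 on the cycle path, and take $\eta_2\le\eta_1/4$. At a restart time, $X(t)=0$. So $I=L(t)+Y(t)+D(t)$ on $[t-1-\nu,t]$, and (22) holds with $\eta=\eta_1$. Let $t'$ be the time given by Lemma 4. Then $K(t')=N(t')-N(t'-\nu)\le3\eta_2$. Only the condition on $B(t')$ remains.

Put $\tau=t'-t\in[2,\ell]$. Since $X(t)=X(t')=0$, the integral of $X$ over $[t,t']$ is the total response time of the invitations issued in that interval. By (19),
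$$\int_t^{t'}X=(1+O(\nu))\big(A(t')-A(t)\big)=c\tau+O(\eta_2).$$
On $[t,t']$ we have $B(s)=B(t)+O(\nu)$ and $\theta_s=\theta_t(1+O(\nu))$. Integrating (2) gives
$$B(t')-c=(1-\theta_t\tau)(B(t)-c)+\theta_t\,O(\eta_2).$$
This is at most $\eta_1$ in absolute value, once $\eta_2$ is small enough relative to $\eta_1$. $\Box$

Call an integer $k\ge\ell+1+1/\nu$ *calm* if, on $[k-\ell,k]$, the arrivals are $\nu$-regular and $|Y|\le4\nu$.

**Lemma 6.** *For small $\nu$, if $k$ is calm, then (22) holds at $t=k$ for the entry path, with $\eta=O(\nu)$.*

*Proof.* On $[k-4,k]$ we have $K\le7\nu$, so $A=L+O(\nu)$ by (19). By (18), $A(s+1)\le I(s)\le A(s+1+\nu)$. Hence $I=L+c+O(\nu)$ and $X=c+O(\nu)$ on $[k-4,k-2]$.

In particular, an invitation is issued at some $s_0\in(k-3,k-2]$. Since $T=B+O(\nu)$ on $[k-4,k]$, we get $B(s_0)=c+O(\nu)$. As in Lemma 4, $B'=O(\nu)$ on $[s_0,k]$. So $B=c+O(\nu)$ there, and (17) gives $X=c+O(\nu)$. For $-2\le u\le0$, therefore,
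$$I(k+u)=A(k+u)+X(k+u)=L(k)+c(1+u)+O(\nu).\qquad\Box$$

*Conclusion of the proof of Theorem 2.* We choose the constants in the following order. Take $\eta_1,\eta_2$ from Lemma 5, and put $\kappa_0=\kappa(\eta_2)$. Choose $n$ with $g^{-n}\le\kappa_0/4$. From now on, $L^*$ and $u_1$ refer to the entry path with this $n$. Then take $\nu$ small, and finally $\Lambda$ large. Put $\Theta=\lfloor e^{\kappa_0\Lambda/2}\rfloor$.

Let $E_k$ be the event that all of the following hold:

1. $k$ is calm.
2. For $0\le u\le1$, the increments of $L$ and $N-L$ over $(k,k+u]$ are within $\nu$ of $L^*(u)$ and $\alpha L^*(u)/c$.
3. The arrivals are $\nu$-regular on $[k+1,k+u_1]$ and $\eta_2$-regular on $[k+1,k+\Theta+\ell]$.

These three events are independent, and the third has probability at least $1/2$. To bound the second, color each arrival red independently with probability $\zeta/c\le g^{-n}$. With probability at least $e^{-\kappa_0\Lambda/4}$, no red customer arrives in $(k,k+1]$. Given this, the second event has probability at least $1/2$, by the functional law of large numbers. Thus
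$$\mathbb P(E_k)\ge\tfrac14e^{-\kappa_0\Lambda/4}\,\mathbb P(k\text{ is calm}). \tag{24}$$

On $E_k$, Lemma 6 allows us to apply Lemma 4 to the entry path with $\eta=O(\nu)$. The resulting $t'\in[k+2,k+u_1]$ has $K(t')\le3\nu$ and $B(t')=c+O(\nu)$. For small $\nu$ it is a restart time. By Lemma 5, restart times then recur, with gaps at most $\ell$, until after time $k+\Theta$. At each of them $Y\ge y_0-\nu>4\nu$. So no integer in $[k+u_1,k+\Theta]$ is calm.

It follows that at most $u_1+1$ of the events $E_k$ occur in any block of $\Theta$ consecutive integers. By (24), the average of $\mathbb P(k\text{ is calm})$ over such a block is at most
$$4(u_1+1)e^{\kappa_0\Lambda/4}/\Theta\le1/4 .$$

The arrivals are $\nu$-regular on $[k-\ell-1,k+1]$ with probability at least $3/4$. On average over $k$, then, with probability at least $1/2$ they are regular there and $|Y(s)|>4\nu$ for some $s\in[k-\ell,k]$. The process $Y+N$ is nondecreasing, and $N$ grows by at most $3\nu$ in time $\nu$. So $|Y|\ge\nu$ on $[s,s+\nu]$ or on $[s-\nu,s]$. Each time point lies in at most $\ell+3$ of the intervals $[k-\ell-1,k+1]$. The theorem follows with $c_0=\nu^2/(2\ell+6)$. $\Box$

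## 7 Proof of Theorem 3

Choose $\alpha\in(\rho,1)$ so close to $\rho$ that (5) holds at every station. The vector
$$\pi=\sum_{n\ge0}\alpha^{-n}(P^T)^n\mathbf 1$$
satisfies $\pi_k\ge1$ and $\sum_j\pi_jP_{jk}\le\alpha\pi_k$. Put
$$r_k=\lambda_k\Lambda m_k,\qquad c_k=\Lambda\Big(\lambda_k-\sum_j\lambda_jP_{jk}\Big),\qquad H_k=\pi_k\,\delta^{-2}\max_j\sqrt{r_j}.$$

Attach to each customer the destination of its agent and the time taken to get there. Let $R_k^0$ count the agents who would return to station $k$ if no customer waited. This is a Poisson process, whose intensity $\Lambda\sum_j\lambda_jP_{jk}G_{jk}(t)$ increases to $\lambda_k\Lambda-c_k$.

Define the processes of Section 5.2 at each station, with $r_k,c_k,H_k$ in place of $r,c,H$. Use common values of $\delta$, $t_0$, $Q_1$ and $Q$. Lemma 2, inequality (11), and Steps 1, 2 and 4 of Lemma 3 do not depend on where the returning agents come from. Nor do they use the relation $c=(1-\alpha)\Lambda$. Only Step 3 must be replaced.

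Assume (13) at every station. Write $\Delta_k=\sum_j\Delta_{jk}$ according to the station of origin. The time at which the $n$th customer of station $j$ enters service does not depend on the marks of that customer, or of later customers of station $j$. So Proposition 2 applies to $\Delta_{jk}(t)$, with conditional means summing to $P_{jk}(G_{jk}*Y_j^-)(t)$. Hence
$$[\Delta_k]\le(1+\delta)\sum_jP_{jk}\big([a_j^-]+[\Delta_j]\big)+O(1/\delta).$$
Let $x=\max_k[\Delta_k]/H_k$. Since $\sum_jH_jP_{jk}\le\alpha H_k$, the bound (14) gives
$$x\le(1+\delta)\alpha(1-\alpha+x)+O(\delta).$$
Thus $x\le\alpha+O(\delta)$, which is (15) at every station. As before, the same inequality on finite horizons supplies the boundedness needed in Case II.

Lemma 3 therefore holds at every station. Repeat the conclusion of the proof of Theorem 1, using the smallest of the margins $d_k$, the function $U=\max_kU_k$, and the largest of the constants $C_0$. These constants depend on $\lambda_k\Lambda/c_k$ and $H_k/\sqrt{r_k}$, which do not vary with $\Lambda$. $\Box$

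## 8 Examples

**Example 1** (an unstable linear regime). Let response times equal $1$ and service times equal $2$. Let $2(1-\alpha)<\gamma<2-\alpha$. In the regime $y<0$, the local system is linear, with characteristic equation
$$(1-e^{-s})(1-\alpha e^{-2s})+(\gamma+\epsilon/s)e^{-s}=0 .$$
The polynomial $(1-u)(1-\alpha u^2)+\gamma u$ is positive at $0$ and negative at $-1$, so it has a root in $(-1,0)$. For $\epsilon=0$, this gives a periodic sequence of roots $s$ on a vertical line in the right half-plane. By Rouché's theorem, the distant ones persist for every $\epsilon>0$.

So this regime is unstable for every $\epsilon$, although Proposition 3 and Theorem 1 apply for small $\epsilon$. For exponential distributions, stability in spite of an unstable regime was observed numerically in [5].

**Example 2** (the uncorrected scheme). Let $\Lambda=10$, $\alpha=0.9$ and $\gamma=1$, and let response times equal $1$. Then (5) holds for $\epsilon<1/11$, so the local system is stable for every $G$. We show that, for every small $\epsilon>0$, the fluid model of Scheme A has a periodic orbit for some constant service time.

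In that model, $A(t)=I(t-1)$ and $(Y+\alpha G*Y^-)'=A'-1$. The target obeys $T'=-Y'-\epsilon Y$ and is reflected at zero. Also $X\ge T$, and $I$ increases only when $X=T$. We will take the service time equal to the period, so that $G*Y^-=Y^-$. Then $Y'=A'-1$ for $Y>0$, and $Y'=10(A'-1)$ for $Y<0$.

Start with $X=T=0$ and $Y=h$, where $h$ is near $8/9$. Keep $X=T$ on $[0,1+h]$, and issue no invitations on $[1+h,2+h]$. The invitation rate is $1-\epsilon Y$ on $[0,h]$, then $10-\epsilon Y\ge10$ on $[h,1]$, and then $10-9A'-\epsilon Y\ge1$ on $[1,1+h]$.

For $\epsilon=0$, direct integration gives $Y(2+h)=8(1-h)$. At $h=8/9$ it also gives $\int_0^{2+h}Y=14/81$. By continuity and the intermediate value theorem, for small $\epsilon>0$ there is $h$ near $8/9$ with
$$Y(2+h)=h,\qquad\int_0^{2+h}Y>0 .$$

It remains to check that the rule issues no invitations on $[1+h,2+h]$. There $Y$ is nondecreasing and crosses zero before time $2$. Also $Y'+\epsilon Y\ge0$. So the unreflected target $\tilde T$ is nonincreasing, and $T=\tilde T^+$. The difference $X-\tilde T$ starts at zero. Its derivative is $9A'-10+\epsilon Y>0$ while $Y<0$, and $-1+\epsilon Y<0$ afterwards. Its final value is $\epsilon\int_0^{2+h}Y>0$. Hence $X\ge T$ throughout, and $X=T=0$ at time $2+h$. The orbit is periodic.

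Conjecture 1 of [5] says that local stability implies global stability, for Scheme B with exponential distributions. This example shows that the analogous statement fails for Scheme A with general distributions.

## 9 Conclusions

With one correction term and slow enough averaging, queue-length feedback gives square-root queues for all finite-mean response times and all service times, provided $\gamma<2-\alpha$. Above this gain, some distributions produce queues of linear order. Large gains, which ensure local stability in the exponential model, are thus unsafe when the response time distribution is unknown. Gain one is below the threshold for every $\alpha<1$, and with a running average it needs no tuning.

Several questions remain open. We do not treat the boundary case $\gamma=2-\alpha$, and we do not claim that the bound on $\theta m$ in (5) is the best possible. The converse is proved for a single station only. Our bounds concern upper limits in time and do not establish convergence to a stationary distribution. Finally, Example 2 shows that Scheme A lacks the distribution-free stability of Scheme C, and its exact range of safe gains is unknown.

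## References

[1] D. Angeli and E. D. Sontag. Monotone control systems. *IEEE Transactions on Automatic Control*, 48:1684–1698, 2003.

[2] K. J. Åström and T. Hägglund. *Advanced PID Control*. ISA, 2006.

[3] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[4] J. Mallet-Paret and R. D. Nussbaum. Global continuation and asymptotic behaviour for periodic solutions of a differential-delay equation. *Annali di Matematica Pura ed Applicata*, 145:33–128, 1986.

[5] L. M. Nguyen and A. L. Stolyar. A service system with randomly behaving on-demand agents. arXiv:1603.03413, 2016.

[6] L. M. Nguyen and A. L. Stolyar. A queueing system with on-demand servers: local stability of fluid limits. arXiv:1609.02611, 2016.

[7] G. Pang and A. L. Stolyar. A service system with on-demand agent invitations. arXiv:1409.7380, 2014.

[8] A. L. Stolyar, M. I. Reiman, N. Korolev, V. Mezhibovsky and H. Ristock. Pacing in knowledge worker engagement. United States patent application, 2010.

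[9] A. L. Stolyar and Q. Wang. Exploiting random lead times for significant inventory cost savings. arXiv:1801.02646, 2018.

[10] T. Wang. Stochastic leadtimes and order crossover: a damped response to a weighted inventory position. arXiv:2611.36852, 2026.

[11] X. Wang, S. M. Disney and J. Wang. Stability analysis of constrained inventory systems with transportation delay. *European Journal of Operational Research*, 223(1):86–95, 2012.
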